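# NEARLY TIGHT APPROXIMABILITY OF OUTAGE CONSTRAINED WEIGHTED SUM RATE MAXIMIZATION FOR MISO INTERFERENCE CHANNEL UNDER THE SATISFIABILITY HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how closely the maximum weighted sum rate of a $K$-user multiple-input single-output interference channel can be approximated under rate outage constraints. Exact maximization is known to be NP-hard. For outage tolerances bounded away from one, we give, for every constant $c$, a deterministic polynomial-time algorithm with approximation ratio $K/(c\log K)$ for large $K$. We then show that the exponent of the logarithm is optimal under the Satisfiability Hypothesis: for no $\delta>0$ is the ratio $K/(\log K)^{1+\delta}$ attainable in polynomial time. This holds with equal weights, any fixed outage tolerance, and $K^{o(1)}$ antennas per transmitter. With one antenna, the ratio $K^{1-\delta}$ is NP-hard. If the tolerances are bounded away from one and the signal-to-noise ratios are polynomial in $K$, however, the single-antenna problem admits the ratio $O(K(\log\log K/\log K)^2)$, which is below the multi-antenna threshold.

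***Index Terms*—** Interference channel, weighted sum rate maximization, outage probability, approximation algorithms, hardness of approximation

## 1. INTRODUCTION

The multiple-input single-output interference channel (MISO IFC) models base stations that share a frequency band and coordinate their beamformers. A basic design task in this model is weighted sum rate maximization (WSRM). With instantaneous channel state information (CSI), the task is NP-hard [1, 2]. In particular, Luo and Zhang [1] reduced the maximum independent set problem to single-antenna power control.

If the transmitters know only the channel statistics, each rate must be chosen so that its outage probability is small. Under Rayleigh fading this probability has a closed form [3, 4]. Li, Chang, Lin and Chi [5, Theorem 1] announced that the resulting WSRM problem is NP-hard. A proof by reduction from Max-Cut, valid for every number of antennas, appeared in [6]. Successive convex approximation [4], pricing [5] and block surrogate methods [7] have been proposed for finding stationary points. To our knowledge, neither a nontrivial approximation ratio nor a matching lower bound has been established for the outage constrained problem.

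In this paper, we locate the best polynomial-time ratio at $K/(\log K)^{1+o(1)}$, where $K$ is the number of users. The upper bound assumes outage tolerances bounded away from one, and the lower bound assumes the Satisfiability Hypothesis (SH) of Stearns and Hunt [8]. We also carry the graph construction of [1] over to the outage model, which gives NP-hardness of the ratio $K^{1-\delta}$ by Zuckerman's theorem [9]. That construction cannot reach the threshold, because independent set on $K$ vertices is approximable within $O(K(\log\log K)^2/\log^3K)$ [10]. Our main reduction instead uses null steering. It turns a formula on $n$ variables into a network in which, if the formula is unsatisfiable, no useful beam can avoid much more than $n$ receivers. If it is satisfiable, one beam avoids a quarter of all the receivers, even when there are exponentially many.

Several known ideas are used. The algorithm combines Halldórsson's partitioning method [11] with semidefinite relaxation [12]. The linear system in the reduction is a monotone span program [13]. Dispersers were used to amplify hardness by Zuckerman [9] and Umans [14], and perfect hashing by Marx [15]. Our set system is a design in the spirit of [16], built by polynomial hashing as in [17].

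## 2. SIGNAL MODEL AND PROBLEM STATEMENT

There are $K$ transmitters with $N_t$ antennas each, and $K$ single-antenna receivers. Transmitter $i$ uses the beamformer $\boldsymbol w_i\in\mathbb C^{N_t}$. The channels $\boldsymbol h_{ik}\sim\mathcal{CN}(\mathbf 0,\mathbf Q_{ik})$, from transmitter $i$ to receiver $k$, are independent. Receiver $i$ has noise variance $\sigma_i^2>0$ and treats interference as noise, so it supports the rate (in nats)

$$r_i=\ln\Big(1+\frac{|\boldsymbol h_{ii}^H\boldsymbol w_i|^2}{\sigma_i^2+\sum_{k\ne i}|\boldsymbol h_{ki}^H\boldsymbol w_k|^2}\Big).$$

For weights $\alpha_i>0$, power budgets $P_i>0$ and tolerances $\epsilon_i\in(0,1)$, the problem of [5] is

$$\begin{aligned}U^\star=\max_{\boldsymbol w_i,\;R_i\ge0}\ &\sum_{i=1}^K\alpha_iR_i\\ \text{s.t. }&\operatorname{Prob}\{r_i<R_i\}\le\epsilon_i,\quad\|\boldsymbol w_i\|^2\le P_i,\quad i=1,\dots,K.\end{aligned}\tag{1}$$

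All data have rational real and imaginary parts, and $L$ denotes the input length. An algorithm has *ratio* $r$ if it returns a feasible point of value at least $U^\star/r$. Ratios are asserted for all sufficiently large $K$, and $\log$ has base two. Our lower bounds also apply to algorithms that only return a number in $[U^\star/r,U^\star]$.

The lower bounds use special instances. Fix rational numbers $\epsilon\in(0,1)$ and $\eta\in(0,1]$. Call an instance *standard* if, for all $i$,

$$\alpha_i=P_i=1,\qquad\epsilon_i=\epsilon,\qquad\sigma_i^2=\sigma^2,\qquad\mathbf Q_{ii}=\boldsymbol e\boldsymbol e^T,$$

where $\boldsymbol e$ is the first coordinate vector. We consider two types of standard instance:

- **Type I** (unit signal-to-noise ratio): $\sigma^2=1$.
- **Type II** (weak cross links, low noise): $\sigma^2=2^{-K}$ and $\lambda_{\max}(\mathbf Q_{ik})\le\eta$ for $i\ne k$.

Constants in the lower bounds may depend on $\epsilon$ and $\eta$.

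## 3. THE PROBLEM NATURE

We use SH in the following form: *for no $\kappa>0$ can 3-SAT on $n$ variables be decided in deterministic time $O(2^{n^{1-\kappa}})$.* We do not assume the stronger Exponential Time Hypothesis, which has recently been reported false. See [18] for a discussion of both.

**Theorem 1**

*(a) Fix $\bar\epsilon<1$ and $c>0$. On instances with all $\epsilon_i\le\bar\epsilon$, and with arbitrary $N_t$, problem (1) has a deterministic polynomial-time algorithm with ratio $K/(c\log K)$.*

*(b) Assume SH and fix $\delta>0$. Then no polynomial-time algorithm for (1) has ratio $K/(\log K)^{1+\delta}$. This holds on the standard instances of either type with $N_t\le2^{(\log K)^\beta}$, for some $\beta=\beta(\delta)<1$.*

For one antenna we have the following pair of results.

**Theorem 2** *Let $N_t=1$.*

*(a) For every $\delta\in(0,1)$, attaining the ratio $K^{1-\delta}$ is NP-hard on the standard instances of either type.*

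*(b) Fix $\bar\epsilon<1$ and $a>0$. If all $\epsilon_i\le\bar\epsilon$ and all $P_iQ_{ii}/\sigma_i^2\le K^a$, then the ratio $O(K(\log\log K/\log K)^2)$ is attainable in polynomial time.*

Theorem 2(a) strengthens [5, Theorem 1] with no further assumption. Under SH, Theorems 1(b) and 2(b) show that, on Type I instances, beamforming is strictly harder to approximate than power control.

We first remove the probability constraints, using bounds of Kandukuri and Boyd [3]. Put $\rho_i=1-\epsilon_i$ and

$$I_{ik}=\boldsymbol w_i^H\mathbf Q_{ik}\boldsymbol w_i,\qquad Z_i=\sigma_i^2+\sum_{k\ne i}I_{ki},\qquad x_i=\frac{\epsilon_iI_{ii}}{Z_i}.$$

**Lemma 1** *Every rate $0\le R_i\le\ln(1+x_i)$ meets the outage constraint of user $i$. Every rate that meets it satisfies*

$$R_i\le\ln(1+x_i/\rho_i)\le\rho_i^{-1}\ln(1+x_i).$$

*Proof.* If $I_{ii}=0$, the only feasible rate is zero. Otherwise let $t=(e^{R_i}-1)/I_{ii}$. The received powers are independent exponential random variables, so the constraint reads [3, 4]

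$$e^{\sigma_i^2t}\prod_{k\ne i}(1+I_{ki}t)\le1/\rho_i.$$

The left side lies between $1+Z_it$ and $e^{Z_it}$. Since $e^{\epsilon_i}\le1/\rho_i$, the condition $Z_it\le\epsilon_i$ is sufficient, while $Z_it\le\epsilon_i/\rho_i$ is necessary. The last inequality of the lemma follows from concavity. ■

On standard instances, this reduces the sum rate to a count of users. Let $\omega=\epsilon/(1-\epsilon)$.

**Lemma 2** *Consider a standard instance.*

*(i) Suppose that $\|\boldsymbol w\|\le1$, $|\boldsymbol e^T\boldsymbol w|^2\ge1/4$, and $\mathbf Q_{ik}\boldsymbol w=\mathbf 0$ for all distinct $i,k$ in a set $\mathcal S$. Then*

$$U^\star\ge|\mathcal S|\ln\big(1+\epsilon/(4\sigma^2)\big).$$

*(ii) Let $g>0$. Suppose that, for all beamformers, every set of more than $m$ users contains distinct $i,k$ with $I_{ik}\ge gI_{kk}$. Then*

$$U^\star\le m\ln(1+\omega/\sigma^2)+K\ln(1+\omega/g).$$

*Proof.* For (i), let the users in $\mathcal S$ use $\boldsymbol w$, silence the others, and apply Lemma 1. For (ii), the users with $I_{kk}/Z_k>1/g$ contain no such pair, so there are at most $m$ of them. Every user has $I_{kk}/Z_k\le1/\sigma^2$, and Lemma 1 gives $R_k\le\ln(1+\omega I_{kk}/Z_k)$. ■

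*Proof of Theorem 2(a).* Take a graph with $K$ vertices and independence number $m$. As in [1], set $Q_{ik}=g$ on its edges and $Q_{ik}=0$ on its non-edges. Use $g=K$ for Type I and $g=\eta$ for Type II.

Lemma 2(i) applies to a maximum independent set. Lemma 2(ii) applies because any larger set contains an edge $\{i,k\}$, which we may label so that $I_{ii}\ge I_{kk}$. Hence $U^\star=\Theta(m)$ for Type I and $U^\star=\Theta(Km)$ for Type II. The claim follows, since estimating $m$ within $K^{1-\delta/2}$ is NP-hard [9]. ■

The main lower bound rests on the next reduction, which is proved in the Appendix. Its key feature is that the gap grows linearly in $K$, while the number of antennas does not depend on $K$.

**Proposition 1** *For every $\delta\in(0,1]$ there is $c\in(0,1)$ with the following property. Let $\varphi$ be a 3-CNF formula on $n$ variables, with $n$ sufficiently large, and let $n^{1+\delta}\le K\le2^n$. In deterministic time polynomial in $K$ and $2^{n^{1-c}}$, one can construct a rational $\theta>0$ and a standard instance of either type, with $K$ users and $N_t\le2^{n^{1-c}}$, such that*

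$$\varphi\text{ satisfiable}\ \Rightarrow\ U^\star\ge\theta K,\qquad\varphi\text{ unsatisfiable}\ \Rightarrow\ U^\star\le\theta n^{1+\delta}.$$

*Proof of Theorem 1(b).* We may assume $\delta\le1$. Apply Proposition 1 with $\delta/2$, and choose a rational $b$ with

$$\max\Big\{1-c,\ \frac{1+\delta/2}{1+\delta}\Big\}<b<1.$$

Take $K=2^{\lceil n^b\rceil}$. Then $N_t\le2^{(\log K)^\beta}$ with $\beta=(1-c)/b<1$.

Run an algorithm with ratio $K/(\log K)^{1+\delta}$ on this instance. If $\varphi$ is satisfiable, it returns a value of at least $\theta(\log K)^{1+\delta}>\theta n^{1+\delta/2}$. Otherwise it returns at most $\theta n^{1+\delta/2}$. A polynomial-time algorithm would thus decide 3-SAT in time $2^{O(n^b)}$, contrary to SH. ■

## 4. PROPOSED PARTITION-BASED ALGORITHM

To prove Theorem 1(a), we split the users into small groups and serve only the best group [11]. The main task is to approximate a group of $m$ users within a constant factor in time $2^{O(m)}L^{O(1)}$, for any number of antennas.

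### 4.1. Rate Target Formulation

Consider one group, labelled $1,\dots,m$, with all other users silent. Let $V^\star$ be the maximum of

$$V=\sum_{i=1}^m\alpha_i\ln(1+x_i)$$

under the power constraints, and let $x_i^\star$ be the values at a maximizer. We may assume that some $\mathbf Q_{ii}\ne\mathbf 0$. The input length then provides an integer $J=L^{O(1)}$ such that $\ln(1+x_i)\le J$ at every feasible point and $4m2^{-J}\le V^\star\le2^J$.

A *trial* consists of a step $\Delta=2^j$, with $j$ an integer and $|j|\le J$, and of integers $n_i\ge0$ satisfying

$$1\le\sum_in_i\le4m,\qquad t_i\triangleq n_i\Delta/\alpha_i\le J\quad\text{for all }i.$$

There are at most $(2J+1)\binom{5m}{m}$ trials. For a given trial, let $\mathcal A=\{i:n_i>0\}$, and compute rational numbers

$$\gamma_i\in\big[(e^{t_i}-1)/2,\ e^{t_i}-1\big],\qquad i\in\mathcal A.$$

For Hermitian matrices $\mathbf W_i$, $i\in\mathcal A$, write

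$$\bar I_{ik}=\operatorname{Tr}(\mathbf Q_{ik}\mathbf W_i),\qquad\bar Z_i=\sigma_i^2+\sum_{k\in\mathcal A\setminus\{i\}}\bar I_{ki}.$$

We solve the semidefinite relaxation

$$\max_{\mathbf W_i\succeq\mathbf 0,\ \operatorname{Tr}\mathbf W_i\le P_i}\ \ \min_{i\in\mathcal A}\ \frac{\epsilon_i\bar I_{ii}/\gamma_i-\bar Z_i}{\sigma_i^2}\tag{2}$$

to additive accuracy $1/2$. The trial is *accepted* if the point found has value at least $-1/2$. Since $\bar Z_i\ge\sigma_i^2$, acceptance implies

$$\epsilon_i\bar I_{ii}/\bar Z_i\ge\gamma_i/2,\qquad i\in\mathcal A.\tag{3}$$

One trial is always good. Take the power of two $\Delta\in(V^\star/(4m),V^\star/(2m)]$ and $n_i=\lfloor\alpha_i\ln(1+x_i^\star)/\Delta\rfloor$. Then $\sum_in_i\le4m$ and

$$\Delta\sum_in_i\ge V^\star-m\Delta\ge V^\star/2.\tag{4}$$

Moreover $t_i\le\ln(1+x_i^\star)\le J$, so $\gamma_i\le x_i^\star$. The maximizing beamformers therefore give (2) a nonnegative value, and this trial is accepted.

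### 4.2. Pricing-Based Rounding

We now extract beamformers from an accepted trial. Charge the price $\pi_k=n_k/\bar Z_k$ per unit of interference at receiver $k\in\mathcal A$. For $i\in\mathcal A$, define

$$\mathbf C_i=\sum_{k\in\mathcal A\setminus\{i\}}\pi_k\mathbf Q_{ik},\qquad c_i=\operatorname{Tr}(\mathbf C_i\mathbf W_i),\qquad\mathbf D_i=\frac{\mathbf I}{P_i}+\frac{\mathbf C_i}{c_i},$$

where the last term is omitted if $c_i=0$. Thus $\operatorname{Tr}(\mathbf D_i\mathbf W_i)\le2$.

Symmetric Gaussian elimination gives a rational decomposition $\mathbf W_i=\sum_rd_r\boldsymbol v_r\boldsymbol v_r^H$ with $d_r>0$. By averaging, one of its vectors $\boldsymbol v$ satisfies

$$\boldsymbol v^H\mathbf Q_{ii}\boldsymbol v>0,\qquad\boldsymbol v^H\mathbf D_i\boldsymbol v\le\frac{2}{\bar I_{ii}}\,\boldsymbol v^H\mathbf Q_{ii}\boldsymbol v.$$

Let $\boldsymbol w_i$ be a rational multiple of $\boldsymbol v$ with $\bar I_{ii}/4\le I_{ii}\le\bar I_{ii}/2$. Then $\boldsymbol w_i^H\mathbf D_i\boldsymbol w_i\le1$, and hence

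$$\|\boldsymbol w_i\|^2\le P_i,\qquad\boldsymbol w_i^H\mathbf C_i\boldsymbol w_i\le c_i.$$

The second inequality also holds if $c_i=0$, because then every $\boldsymbol v_r^H\mathbf C_i\boldsymbol v_r$ vanishes.

Silence the users outside $\mathcal A$. Summing the charges gives

$$\sum_{k\in\mathcal A}n_k\frac{Z_k}{\bar Z_k}=\sum_{k\in\mathcal A}\pi_k\sigma_k^2+\sum_{i\in\mathcal A}\boldsymbol w_i^H\mathbf C_i\boldsymbol w_i\le\sum_{k\in\mathcal A}\pi_k\bar Z_k=\sum_{k\in\mathcal A}n_k.$$

So the users with $Z_k\le2\bar Z_k$ carry at least half of $\sum_kn_k$. By (3), each of them has $x_k\ge\gamma_k/16\ge(e^{t_k}-1)/32$, and concavity gives $\ln(1+x_k)\ge t_k/32$. Therefore

$$V\ge\frac{\Delta}{64}\sum_kn_k.\tag{5}$$

---

**Algorithm 1** Partition-based algorithm for problem (1)

1. **Given** $m\le K$, split the users into $\lceil K/m\rceil$ groups of size at most $m$.
2. **For** each group and each of its trials:
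   - Solve (2), and discard the trial unless it is accepted.
   - Round as in Section 4.2, silencing all users outside $\mathcal A$.
   - Choose rational rates $R_i\in[\frac12\ln(1+x_i),\ \ln(1+x_i)]$.
3. **Output** the candidate with the largest $\sum_i\alpha_iR_i$, or the zero solution if there is none.

---

### 4.3. Complexity and Approximation Guarantee

Each trial takes time $L^{O(1)}$. Since $t_i\le J$, the numbers $\gamma_i$ can be chosen with polynomial length. The feasible set of (2) has a polynomial-time separation oracle. It contains a ball of radius $2^{-L^{O(1)}}$ centred at $\mathbf W_i=P_i\mathbf I/(2N_t)$, and it lies in a ball of radius $2^{L^{O(1)}}$. The objective is concave, with Lipschitz constant $2^{L^{O(1)}}$. The ellipsoid method [19], followed by a small move towards the centre, therefore finds in polynomial time an exactly feasible rational point within $1/2$ of the optimum. The remaining steps use rational arithmetic and elementary functions evaluated to constant relative accuracy.

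By Lemma 1, every candidate is feasible. By (4) and (5), each group produces a candidate of value at least $V^\star/256$. By Lemma 1 again, $V^\star$ is at least $1-\bar\epsilon$ times the optimum of (1) for that group. Silencing a transmitter cannot increase the outage probability of another user, so the group optima sum to at least $U^\star$. We have proved the following.

**Proposition 2** *If all $\epsilon_i\le\bar\epsilon<1$, Algorithm 1 runs in time $2^{O(m)}L^{O(1)}$ and has ratio $256\lceil K/m\rceil/(1-\bar\epsilon)$.*

Theorem 1(a) follows with $m=\lceil512\,c\log K/(1-\bar\epsilon)\rceil$.

## 5. CONSEQUENCES AND DISCUSSIONS

The two propositions also determine the time needed for better ratios.

**Corollary 1** *Let $\mu(K)=(\log K)^a$ with $a>1$, or $\mu(K)=K^a$ with $0<a<1$. Allow arbitrary $N_t$, and let all $\epsilon_i\le\bar\epsilon$ for a fixed $\bar\epsilon\in(0,1)$. The ratio $K/\mu(K)$ is attainable in time $2^{O(\mu(K))}L^{O(1)}$. Under SH, it is not attainable in time $2^{\mu(K)^{1-\delta}}L^{O(1)}$ for any $\delta>0$.*

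*Proof.* The first claim is Proposition 2. For the second, we may assume $\delta<1$, and also $1+\delta<a$ in the logarithmic case. Apply Proposition 1 with $\delta/2$, choosing $K$ so that $n^{1+\delta/2}<\mu(K)=O(n^{1+\delta/2})$. The algorithm then decides $\varphi$. Both $\log L$ and $\mu(K)^{1-\delta}$ are $O(n^{1-\kappa})$ for some $\kappa>0$, contrary to SH. ■

The corollary shows why Theorem 1(b) is not stated as NP-hardness. If a ratio $K/(\log K)^{1+\delta}$ were NP-hard under polynomial-time reductions on these instances, every problem in NP could be solved in quasi-polynomial time.

Our results concern the worst case. They apply to the methods of [4, 5, 7] whenever these are stopped after polynomial time, but they say nothing about typical channels. Algorithm 1 has large constants and is not intended as a practical design. The hard instances of Theorem 1(b) use a growing number of antennas and cross covariances of high rank. We do not determine the threshold for fixed $N_t$ or for instantaneous CSI.

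## 6. APPENDIX: PROOFS OF PROPOSITION 1 AND THEOREM 2(b)

### 6.1. Proof of Proposition 1

We use the following case of the extractor theorem of Guruswami, Umans and Vadhan [20, Theorem 1.5]. There is an absolute constant $c_0\ge1$ such that, whenever $2\le2s\le\ell$, there is a polynomial-time computable map

$$\Gamma:\{0,1\}^\ell\times\{1,\dots,D\}\to\{0,1\}^s,\qquad D\le\ell^{c_0},$$

with this property. If $u$ is uniform on a set of at least $2^{2s}$ strings, and $d$ is independent and uniform, then $\Gamma(u,d)$ is within total variation distance $1/4$ of uniform.

Since $2/3+1/4<1$, it follows that every $Y\subseteq\{0,1\}^s$ of density at most $2/3$ satisfies

$$\big|\{u:\Gamma(u,d)\in Y\text{ for all }d\}\big|<2^{2s}.\tag{6}$$

We may take $\delta$ and $c_0$ rational. Set

$$c=\frac{\delta}{4c_0},\qquad\ell=\lceil n^{2c}\rceil,\qquad B=\lceil n/\ell\rceil,\qquad s=3\lceil4\log n\rceil.$$

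For large $n$ we have $2s\le\ell$. Let $q$ be the least power of two with $q\ge2BD$, so that $q=O(n^{1+\delta/2})$.

Add dummy variables and split the variables of $\varphi$ into $B$ blocks of $\ell$ bits. After removing duplicates, we may assume that $\varphi$ has $M$ clauses, with $1\le M=O(n^3)$.

**Step 1: the users.** Identify $\{0,1\}^s$ with $\mathbb F^3$, where $\mathbb F$ is the field with $2^{s/3}\ge n^4\ge nq$ elements. Let $\tau:\mathbb F\to\mathbb F_2^{\log q}$ be a surjective $\mathbb F_2$-linear map.

Consider the pairs $(p,b)$, where $p$ is a polynomial over $\mathbb F_2$ of degree less than $n$ and $b\in\mathbb F_2^{\log q}$. The users are the first $K$ pairs in lexicographic order. User $k=(p,b)$ receives the set

$$F_k=\{(f_1,f_2,f_3)\in\mathbb F^3:\ \tau(f_2\,p(f_1)+f_3)=b\}.$$

We say that $k$ *admits* $u\in\{0,1\}^\ell$ if $\Gamma(u,d)\notin F_k$ for all $d$.

**Lemma 3**

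*(i) For any $y_1,\dots,y_B\in\{0,1\}^\ell$, at least $K/4$ users admit all of them.*

*(ii) For any set of at least $q$ users, fewer than $2^{2s}$ strings are admitted by all its members.*

*Proof.* (i) For fixed $p$, the $q$ sets $F_{(p,b)}$ partition $\mathbb F^3$. At most $BD\le q/2$ of them contain a point $\Gamma(y_j,d)$. Hence at least $\lfloor K/q\rfloor q/2$ users admit every $y_j$. This is at least $K/4$, since $K\ge q$.

(ii) Each $F_k$ has density $1/q$. We claim that $F_k\cap F_{k'}$ has density at most $2/q^2$ for distinct $k=(p,b)$ and $k'=(p',b')$. If $p=p'$, the intersection is empty. Otherwise a point of the intersection satisfies

$$\tau\big(f_2\,(p-p')(f_1)\big)=b-b'.$$

For a uniform point, this event has probability at most $n/|\mathbb F|+1/q\le2/q$. It depends only on $(f_1,f_2)$, and given $(f_1,f_2)$ the point lies in $F_k$ with probability $1/q$. This proves the claim.

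Now take $q$ users, and let $X$ count how many of their sets contain a uniform point. Then $\mathbb EX=1$ and $\mathbb EX^2\le3$. The Cauchy–Schwarz inequality gives $\operatorname{Prob}\{X>0\}\ge1/3$. Apply (6) to the complement of the union of the sets. ■

**Step 2: the linear constraints.** Let $\mathbb G$ be the field of characteristic two with $\ell2^{4s}\le|\mathbb G|<2\ell2^{4s}$. Regard $u\in\{0,1\}^\ell$ as a polynomial of degree less than $\ell$, with value $u(a)$ at $a\in\mathbb G$.

We introduce a complex vector $\boldsymbol z$ with the coordinates

$$z_0,\qquad z_{a,v},\qquad z_{a,v,C,j,u},$$

where $a\in\mathbb G$, $v\in\mathbb G^B$, $C$ is a clause, $1\le j\le B$ and $u\in\{0,1\}^\ell$. The first coordinate is $z_0$. Each coordinate will be an antenna. Since $|\mathbb G|=n^{O(1)}$ and $c\le1/4$, their number is

$$N=1+|\mathbb G|^{B+1}(1+MB2^\ell)=2^{O(\ell+B\log n)}\le2^{n^{1-c}}.$$

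Call $(j,u)$ a *witness* for $(a,v,C)$ if $u(a)=v_j$ and assigning $u$ to block $j$ makes a literal of $C$ true. For user $k$, let $\mathbf A_k\boldsymbol z$ be the list of the following linear forms:

$$z_0-\sum_vz_{a,v}\qquad\text{for each }a,\tag{7a}$$

$$z_{a,v}-\sum_{(j,u)\text{ a witness for }(a,v,C)}z_{a,v,C,j,u}\qquad\text{for each }(a,v,C),\tag{7b}$$

$$z_{a,v,C,j,u}\qquad\text{whenever }k\text{ does not admit }u.\tag{7c}$$

The matrix $\mathbf A_k$ has at most $2N$ rows and entries in $\{0,\pm1\}$. Thus $\|\mathbf A_k\|^2\le2N^2$.

**Lemma 4**

*(i) If $\varphi$ is satisfiable, some $\boldsymbol z\in\{0,1\}^N$ with $z_0=1$ satisfies $\mathbf A_k\boldsymbol z=\mathbf 0$ for at least $K/4$ users $k$.*

*(ii) If $\varphi$ is unsatisfiable, then for every set $\mathcal S$ of at least $q$ users and every $\boldsymbol z\in\mathbb C^N$,*

$$\max_{k\in\mathcal S}\|\mathbf A_k\boldsymbol z\|\ge\frac{|z_0|}{4N^2}.$$

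*Proof.* (i) Let $(y_1,\dots,y_B)$ satisfy $\varphi$, and put $v(a)=(y_1(a),\dots,y_B(a))$. For each clause $C$, choose a block $j(C)$ containing a true literal of $C$. Set $z_0$, all $z_{a,v(a)}$ and all $z_{a,v(a),C,j(C),y_{j(C)}}$ to one, and set the other coordinates to zero. The forms (7a) and (7b) vanish. The forms (7c) vanish for each user that admits all the $y_j$, and Lemma 3(i) applies.

(ii) Suppose the inequality fails. Then $z_0\ne0$, and we scale so that $|z_0|=1$. Every form of every user in $\mathcal S$ now has modulus less than $1/(4N^2)$.

Let $\Lambda$ be the set of strings admitted by all users in $\mathcal S$. By Lemma 3(ii), $|\Lambda|<2^{2s}$. Two distinct strings agree at fewer than $\ell$ points of $\mathbb G$, and $|\mathbb G|\ge\ell2^{4s}$. So we can fix $a$ such that $u\mapsto u(a)$ is injective on $\Lambda$.

By (7a), there is $v$ with $|z_{a,v}|\ge3/(4N)$. Fix this $v$. For each clause $C$, the sum in (7b) has modulus at least $3/(4N)-1/(4N^2)\ge1/(2N)$. Hence some witness $(j,u)$ for $(a,v,C)$ has

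$$|z_{a,v,C,j,u}|\ge\frac1{2N^2}.$$

By (7c), this $u$ belongs to $\Lambda$.

For each $j$, let $y_j$ be the unique member of $\Lambda$ with $y_j(a)=v_j$ if one exists, and an arbitrary string otherwise. Each witness $(j,u)$ found above has $u=y_j$. So $(y_1,\dots,y_B)$ satisfies every clause, a contradiction. ■

**Step 3: the channels.** Let $N_t=N$ and $\mathbf T=\operatorname{diag}(1,N,\dots,N)$. For $g>0$, define a standard instance by

$$\mathbf Q_{ik}=16gN^4\,\mathbf T\mathbf A_k^T\mathbf A_k\mathbf T,\qquad i\ne k.$$

These matrices are positive semidefinite, and $\lambda_{\max}(\mathbf Q_{ik})\le32gN^8$.

If $\varphi$ is satisfiable, take $\boldsymbol z$ from Lemma 4(i) and put $\boldsymbol w=\mathbf T^{-1}\boldsymbol z/2$. Then $\|\boldsymbol w\|\le1$ and $|\boldsymbol e^T\boldsymbol w|^2=1/4$. Lemma 2(i) gives

$$U^\star\ge\frac K4\ln\Big(1+\frac{\epsilon}{4\sigma^2}\Big).\tag{8}$$

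If $\varphi$ is unsatisfiable, take any beamformers and any set $\mathcal S$ of more than $q$ users. Let $i\in\mathcal S$ maximize $I_{ii}$. Apply Lemma 4(ii) to $\mathcal S\setminus\{i\}$ and $\boldsymbol z=\mathbf T\boldsymbol w_i$, for which $|z_0|^2=I_{ii}$. It yields $k\in\mathcal S\setminus\{i\}$ with $I_{ik}\ge gI_{ii}\ge gI_{kk}$. Lemma 2(ii) gives

$$U^\star\le q\ln(1+\omega/\sigma^2)+K\ln(1+\omega/g).\tag{9}$$

For Type I, take $\sigma^2=1$, $g=K$ and $\theta=\epsilon/32$. The right side of (8) is at least $\theta K$, and that of (9) is $O(q)$.

For Type II, take $\sigma^2=2^{-K}$, $g=\eta/(32N^8)$ and $\theta=K/8$. For large $K$, the right side of (8) is at least $\theta K$, and that of (9) is $O(Kq+K\log N)$.

Since $q=O(n^{1+\delta/2})$ and $\log N\le n$, in both cases (9) gives $U^\star\le\theta n^{1+\delta}$ for large $n$. Both fields have $n^{O(1)}$ elements and can be constructed by exhaustive search for an irreducible polynomial. The whole instance is therefore computed in time polynomial in $K$ and $N$. This proves Proposition 1. ■

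### 6.2. Proof of Theorem 2(b)

We use Feige's theorem [10], stated for complementary graphs. For every constant $b$, if a graph on $K$ vertices has an independent set of size $K/(\log K)^b$, then one of size $\Omega((\log K/\log\log K)^2)$ can be found in polynomial time.

By Lemma 1, it suffices to approximate the maximum $V^\star$ of $V=\sum_{i=1}^K\alpha_i\ln(1+x_i)$. Put

$$\lambda=\log K,\qquad s_i=\epsilon_iQ_{ii}P_i/\sigma_i^2\le K^a,\qquad A=\max_i\alpha_i\ln(1+s_i).$$

Let $p_i^\star$ be optimal powers, and let $u$ be the $\lceil K/\lambda^2\rceil$-th largest term of $V$ at these powers. Then

$$V^\star\le\lceil K/\lambda^2\rceil A+Ku.$$

Serving the best single user gives the value $A$, which suffices if $u\le A/\lambda^2$. Assume therefore that $u>A/\lambda^2$. It is enough to find a second candidate of value $\Omega(u(\lambda/\log\lambda)^2)$.

Every user whose term is at least $u$ satisfies

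$$\frac{s_ip_i^\star}{P_i}\ge x_i^\star\ge\frac u{\alpha_i}>\frac{\ln(1+s_i)}{\lambda^2}\ge\frac{s_i}{(1+s_i)\lambda^2}.$$

So $p_i^\star/P_i\ge1/((1+K^a)\lambda^2)$, and these fractions fall into $O(\lambda)$ dyadic intervals. Hence there are a power of two $\nu\le1$ and a set $\mathcal T$ of $\Omega(K/\lambda^3)$ such users with $\nu P_i\le p_i^\star<2\nu P_i$. By trying polynomially many possibilities, we may assume that we know $\nu$ and the power of two $\bar u\in(u/2,u]$.

Set $p_i=\nu P_i$. With $J$ as in Section 4.1, compute for each user with $\bar u/\alpha_i\le J$ a rational number

$$\gamma_i\in\big[(e^{\bar u/\alpha_i}-1)/4,\ (e^{\bar u/\alpha_i}-1)/2\big].$$

Call such a user *eligible* if $\gamma_i\le\nu s_i$. All other users are ineligible. When only $\mathcal T$ transmits, at the powers $p_i$, its members have $x_i\ge x_i^\star/2\ge\gamma_i$. They are therefore eligible, and

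$$\sum_{k\in\mathcal T\setminus\{i\}}\gamma_iQ_{ki}p_k\le\epsilon_iQ_{ii}p_i,\qquad i\in\mathcal T.\tag{10}$$

Form a graph on all $K$ users. Join $i$ and $k$ if either is ineligible, or if $\gamma_iQ_{ki}p_k>\epsilon_iQ_{ii}p_i/\lambda^2$, or if this inequality holds with $i$ and $k$ exchanged. By (10), $\mathcal T$ spans at most $\lambda^2|\mathcal T|$ edges. Turán's theorem gives an independent set of size at least $|\mathcal T|/(2\lambda^2+1)$, which is at least $K/\lambda^6$ for large $K$.

Feige's algorithm now finds an independent set of size $\Omega((\lambda/\log\lambda)^2)$. For large $K$ it has at least two members, so all its members are eligible. Truncate it to at most $\lambda^2$ users, and let only these transmit, at the powers $p_i$. Each has $\gamma_iZ_i\le2\epsilon_iQ_{ii}p_i$. Thus $x_i\ge\gamma_i/2$, and concavity gives $\alpha_i\ln(1+x_i)\ge\bar u/8$. This is the required candidate. Rounding its amplitudes and rates down to rational numbers loses only a constant factor. ■
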